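# One Block per Gate: A Short Proof That Low-Depth Linear Circuits Are Kaleidoscope Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaleidoscope matrices are products of butterfly matrices and their transposes. Dao et al. (2020) proved that an $n\times n$ matrix computed by a linear circuit with $s$ gates and depth $d$ is a kaleidoscope matrix of width $O(d)$ and expansion $O(s/n)$. We give a short, self-contained proof. Each gate receives a block of coordinates whose length is a power of two. One step of the circuit is then a weighted permutation, which moves values along the wires, followed by a block-diagonal matrix of all-ones blocks, which both adds and copies them. Each of these two matrices is handled by a one-paragraph induction. The proof works over any field and gives width $2d+3$ and expansion less than $12s/n$.

## 1 Introduction

Fast algorithms for linear maps, such as the FFT, are naturally described by linear arithmetic circuits. The wiring of a circuit is a discrete object, which makes it hard to learn by gradient descent. Dao et al. (2020) showed that the wiring can be fixed in advance: every small, shallow circuit is simulated by a short product of *butterfly matrices*, in which only the weights depend on the circuit. Later expressivity results, for Monarch matrices (Dao et al., 2022) and gated convolutions (Arora et al., 2023), rest on this theorem.

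A simulation has three tasks. It must (i) *route* values along the wires, (ii) *add* the values that enter a gate, and (iii) *copy* the result to the wires that leave it. Routing is solved by the classical network of Beneš (1964). Copying is the main obstacle. A gate may feed $\Omega(s)$ others, so replacing it by a tree of copy gates can increase the depth by more than a constant factor. The original proof deals with (ii) and (iii) through a representation theorem for all sparse matrices, which needs a theory of "step matrices" and several closure lemmas.

We instead do (ii) and (iii) together. An all-ones matrix adds its inputs and writes the sum to all of its outputs, so it acts as a gate of arbitrary fan-in and fan-out. If we round the size of each such block up to a power of two and place the largest first, the blocks line up with the recursion that defines butterfly matrices. Only routing then remains.

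Section 2 states the result, and Section 3 compares the two proofs. Appendix A credits the ideas taken from earlier work. The complete proof consists of rule (1) below and Appendices B–D, and it relies on no outside result.

## 2 A short factorization of all low-depth linear circuits

We recall the definitions, introduce two building blocks, and then state the theorem. Matrices are over a field $\mathbb F$, and $^*$ denotes the transpose (conjugate transpose over $\mathbb C$). The letter $N$ always denotes a power of two.

### 2.1 Background: linear circuits, butterfly matrices

**Linear circuits.** A linear circuit is an acyclic network of gates $1,\dots,s$. The first $n$ gates are inputs and hold $v_1,\dots,v_n$. Every other gate computes $\alpha x+\beta y$, where $x,y$ are the values of earlier gates and $\alpha,\beta\in\mathbb F$ are constants attached to the gate. The circuit *computes* $M\in\mathbb F^{n\times n}$ if, for all $v$, its distinct output gates $o_1,\dots,o_n$ hold the entries of $Mv$. The *depth* of a gate is the largest number of wires on a path ending there. The depth of the circuit is the largest depth of a gate.

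**Butterfly matrices.** The next two definitions are those of Dao et al. (2020). We start the recursion at size 1, which changes nothing at sizes $N\ge2$.

**Definition 2.1.** A **butterfly factor** of size $N\ge 2$ is an $N\times N$ matrix whose four $\frac N2\times\frac N2$ quadrants are diagonal. A **butterfly matrix** of size 1 is any scalar. A butterfly matrix of size $N\ge2$ is a product $L\operatorname{diag}(B_1,B_2)$, where $L$ is a butterfly factor of size $N$ and $B_1,B_2$ are butterfly matrices of size $N/2$.

**Definition 2.2.** The class $\mathcal{BB}^*$ consists of the products $BC^*$ with $B,C$ butterfly matrices. An $n\times n$ matrix lies in $(\mathcal{BB}^*)^w_e$ if it is the upper-left corner of a product of $w$ matrices in $\mathcal{BB}^*$ of size $N=en$. Here $w$ is the **width** and $e$ is the **expansion**.

The expansion is an integer when $n$ is a power of two, which Dao et al. arrange by padding.

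We use just one property of $\mathcal{BB}^*$. If $K_1,K_2\in\mathcal{BB}^*$ have size $N/2$ and $L,R$ are butterfly factors of size $N$, then

$$L\operatorname{diag}(K_1,K_2)\,R\in\mathcal{BB}^*. \tag{1}$$

Indeed, if $K_i=B_iC_i^*$, this matrix equals $\big[L\operatorname{diag}(B_1,B_2)\big]\big[R^*\operatorname{diag}(C_1,C_2)\big]^*$, and $R^*$ is again a butterfly factor.

### 2.2 Matching matrices and dyadic matrices

The first building block will carry the wires of the circuit, and the second will act as its gates.

**Definition 2.3.** An $N\times N$ matrix is

- a **matching matrix** if each row and each column has at most one nonzero entry;
- a **dyadic matrix** if it is block diagonal, the block sizes are powers of two in nonincreasing order, and within each block all entries are equal.

Both kinds of matrices belong to $\mathcal{BB}^*$ (Appendices C and D).

### 2.3 Two alternating matrices simulate any linear circuit

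The following is Theorem 1 of Dao et al. (2020), with explicit constants.

**Theorem 1.** *If a linear circuit with $s$ gates and depth $d$ computes $M\in\mathbb F^{n\times n}$, then $M\in(\mathcal{BB}^*)^{2d+3}_{e}$ for some $e<12s/n$. In particular, $M\in(\mathcal{BB}^*)^{O(d)}_{O(s/n)}$.*

The proof (Appendix B) exhibits $M$ as the upper-left corner of

$$Y\,J\,(QJ)^d\,X,$$

where $X,Q,Y$ are matching matrices and $J$ is dyadic. Each gate owns a block of coordinates, with room for one copy of its value per outgoing wire. The matrix $Q$ sends one copy along each wire and multiplies it by the wire's coefficient. The matrix $J$ fills each block with the sum of what has arrived there. The matrix $X$ loads the inputs, and $Y$ reads the outputs.

Only four distinct factors occur. The representation is therefore specified by $O(s\log s)$ weights and is applied to a vector in $O(ds\log s)$ operations.

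### 2.4 Extensions

The following variants are proved in Appendix E and are not needed for Theorem 1.

**Unbounded fan-in.** If gates may take linear combinations of any number of values and the circuit has $m$ wires, the width is still $2d+3$, with expansion $O((s+m)/n)$.

**Orthogonal butterflies.** Over $\mathbb R$ or $\mathbb C$, Dao et al. also prove their theorem for the class $\mathcal{OBB}$. It consists of the products $BDC^*$, where $D$ is diagonal and $B,C$ are butterfly matrices built from orthogonal factors. Changing one identity in our proof gives this version with the constants of Theorem 1.

## 3 Comparison with the original proof

The proof of Dao et al. (2020, Appendices F–I) passes through two auxiliary theorems and eleven lemmas. Table 1 shows what replaces each part.

**Table 1:** Ingredients of the two proofs.

| Task | Dao et al. (2020) | This proof |
|---|---|---|
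| Encoding the circuit | One sparse matrix per layer | Powers of one matrix |
| Routing | Balance conditions (three lemmas) | The classical two-coloring argument (Lemma 2) |
| Routing in $\mathcal B^*\mathcal B$ | Bit reversal (two lemmas) | Not needed |
| Adding and copying | Step matrices and a five-factor decomposition (two lemmas) | All-ones blocks (Lemma 3) |
| Combining the pieces | Closure under scaling, products, direct sums and sums (four lemmas) | Not needed |

Some of these savings are a matter of presentation. For example, the bit-reversal lemmas only improve a constant. The substantive change is the removal of step matrices. These gather a run of wires into one coordinate, or spread one coordinate over a run, so one must prove that the paths of different runs never collide inside the butterfly. In our proof, adding and copying never move a value out of its block.

The original route also shows that a matrix with $m$ nonzeros has width $O(\lceil m/n\rceil)$ at constant expansion. Theorem 1 does not need that trade-off, and we do not reprove it.

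## 4 Conclusion

Once each gate has its own block of power-of-two length, a linear circuit becomes an alternating product of a matching matrix and a dyadic matrix. The expressivity theorem for kaleidoscope matrices then follows from two facts: Beneš's routing argument, and the fact that sorted powers of two align with repeated halving.

## A Related Work

### A.1 Circuits and sparse factorizations

Theorem 1 is due to Dao et al. (2020), and theirs is the only earlier proof that we know of. Dao et al. (2022) and Arora et al. (2023) invoke it without reproving it. Rudra (2023) surveys the area; we have not compared our argument with the text of that survey.

Writing a circuit as a product of sparse matrices is folklore, made explicit by De Sa et al. (2018). Evaluating it by powers of its adjacency matrix is also standard. Our identity $A=U^TQU$ is a padded form of the usual factorization of a sparse matrix through its list of nonzero entries. Unpadded forms appear in Dao et al. (2020, Lemma I.1) and Zheng et al. (2025, Theorem 1). The former treat the outer factors as step matrices, and the latter reduce them to prefix sums and differences.

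### A.2 Switching networks and block layouts

Lemma 2 is the theorem of Beneš (1964) with weights attached, and our proof of it is the classical one (see also Waksman, 1968). Handling fan-out by a copying stage followed by a permutation goes back to the generalized connectors of Ofman (1965) and Thompson (1977).

Replacing each vertex by a block, so that the edges become a permutation, is familiar from the rotation maps of Reingold et al. (2002). Packing powers of two in decreasing order is the standard construction behind the inequality of Kraft (1949).

Our contribution is to combine these ideas, using the same power-of-two block for the incoming and outgoing wires of a gate. The factors $U$ and $U^T$ then occur only through the block-diagonal product $UU^T$, so neither needs a butterfly representation of its own.

## B Linear Circuits in the $\mathcal{BB}^*$ Hierarchy

We derive Theorem 1 from two lemmas, which are proved in Appendices C and D.

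**Lemma 2.** *Every matching matrix is in $\mathcal{BB}^*$.*

**Lemma 3.** *Every dyadic matrix is in $\mathcal{BB}^*$.*

**Proof of Theorem 1.**

*Step 1: $M$ is a submatrix of a power.* Let $A$ be the $s\times s$ matrix that updates all gates at once. If $g$ is an input, then $(Az)_g=z_g$. If $g$ reads gates $f,f'$ with coefficients $\alpha,\beta$, then $(Az)_g=\alpha z_f+\beta z_{f'}$. By induction on $t$, the vector $A^t\binom{v}{0}$ holds the correct value at every gate of depth at most $t$. Hence

$$M[i,j]=A^d[o_i,j]\qquad(1\le i,j\le n). \tag{2}$$

*Step 2: Give each gate a block.* Each row of $A$ has at most two nonzeros. So if column $g$ has $c_g$ nonzeros, then $\sum_g c_g\le 2s$. Let $b_g$ be the least power of two with $b_g\ge\max(2,c_g)$. Then $b_g\le 2+2c_g$, and so $\sum_g b_g\le 6s$.

Choose $N$ with $6s\le N<12s$. Starting at position 1, lay out consecutive intervals $I_g\subseteq\{1,\dots,N\}$ of lengths $b_g$, longest first. Let $U$ be the $N\times s$ matrix whose column $g$ is the indicator vector of $I_g$, and put

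$$J=UU^T.$$

This matrix consists of an all-ones block on each $I_g\times I_g$, followed by $1\times1$ zero blocks at the unused positions. Thus $J$ is dyadic.

Now write each nonzero entry $A[g,f]$ into one cell of $I_g\times I_f$ in an initially zero $N\times N$ matrix $Q$, never reusing a row or a column. There is room, because we need at most $2\le b_g$ rows from $I_g$ and $c_f\le b_f$ columns from $I_f$. Then $Q$ is a matching matrix whose entries in $I_g\times I_f$ sum to $A[g,f]$. In other words,

$$A=U^TQU.$$

*Step 3: Regroup.* By associativity,

$$UA^dU^T=U\,(U^TQU)^d\,U^T=J\,(QJ)^d .$$

The left side has the value $A^d[g,f]$ throughout $I_g\times I_f$. Pick a position $p_g\in I_g$ for each gate. Let $Y$ and $X$ be the $N\times N$ matching matrices with ones in the cells $(i,p_{o_i})$ and $(p_j,j)$ respectively, for $1\le i,j\le n$, and zeros elsewhere. By (2), $M$ is the upper-left corner of $YJ(QJ)^dX$. By Lemmas 2 and 3, all $2d+3$ factors are in $\mathcal{BB}^*$, and the expansion is $N/n<12s/n$. ∎

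## C Matching Matrices in $\mathcal{BB}^*$

**Proof of Lemma 2.** We use induction on the size $N$ of the matching matrix $Q$. The case $N=1$ is immediate, so let $N=2h$.

Mark $N$ cells of $Q$, one in each row and each column, including all the nonzero cells. Join two marked cells by a *row edge* if their rows differ by $h$, and by a *column edge* if their columns differ by $h$. Every marked cell meets exactly one edge of each type. The edges therefore form disjoint cycles of even length (possibly 2), and we can color the marked cells red and blue so that joined cells have different colors.

For each $i\le h$, swap rows $i$ and $i+h$ if necessary so that the upper one contains the red cell. Likewise, swap columns $i$ and $i+h$ if necessary so that the left one contains the red cell. All red cells now lie in the upper-left quadrant, and all blue cells lie in the lower-right quadrant. Undoing the swaps gives

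$$Q=L\operatorname{diag}(Q_1,Q_2)\,R,$$

where $Q_1,Q_2$ are matching matrices of size $h$. The matrices $L$ and $R$ only exchange positions at distance $h$, so they are butterfly factors. The induction hypothesis and (1) finish the proof. ∎

## D Dyadic Matrices in $\mathcal{BB}^*$

**Proof of Lemma 3.** We use induction on the size $N$ of the dyadic matrix $J$. The case $N=1$ is immediate. If $N\ge2$ and $J$ is a single block, then

$$J=\begin{bmatrix}C&C\\ C&C\end{bmatrix}=\begin{bmatrix}I&I\\ I&I\end{bmatrix}\begin{bmatrix}C&0\\ 0&C\end{bmatrix}, \tag{3}$$

where $C$ is a single constant block of size $N/2$.

Otherwise, every block size $b$ divides $N/2$. It also divides all earlier block sizes, so the block occupies positions $qb+1,\dots,(q+1)b$ for some integer $q$. Hence no block crosses the midpoint, and $J=\operatorname{diag}(J_1,J_2)$ with $J_1,J_2$ dyadic of size $N/2$.

In both cases, the induction hypothesis and (1) finish the proof, since the identity is a butterfly factor. ∎

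## E Proofs of the Extensions

**Unbounded fan-in.** The update matrix $A$ of Step 1 now has at most $m+n$ nonzeros. Suppose that row $g$ has $r_g$ of them and column $g$ has $c_g$. Take $b_g$ to be the least power of two with $b_g\ge\max(1,r_g,c_g)$. Then

$$\sum_g b_g\le\sum_g(1+2r_g+2c_g)\le s+4(m+n),$$

so we may take $N=O(s+m)$. The rest of Appendix B is unchanged. ∎

**Orthogonal butterflies.** Scalars lie in $\mathcal{OBB}$. Rule (1) holds for $\mathcal{OBB}$ whenever $L$ and $R$ are orthogonal, by the same calculation with a diagonal matrix in the middle. The swaps in Appendix C are orthogonal, so only (3) must change. Replace it by

$$\begin{bmatrix}C&C\\ C&C\end{bmatrix}=H\begin{bmatrix}2C&0\\ 0&0\end{bmatrix}H,\qquad H=\frac1{\sqrt2}\begin{bmatrix}I&I\\ I&-I\end{bmatrix}.$$

Here $H$ is an orthogonal butterfly factor, and both $2C$ and $0$ are dyadic. Lemmas 2 and 3, and hence Theorem 1, therefore hold with $\mathcal{OBB}$ in place of $\mathcal{BB}^*$. ∎
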